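# Limit laws for the pointwise and uniform error of the rolling-ball boundary estimator in any dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We study the rolling-ball estimator of the boundary of the support of a Poisson intensity. The radius is fixed and strictly smaller than that of a ball rolling freely outside the support. At a point where the boundary is $C^2$ and the intensity is continuous and positive, we find the limit law of the error explicitly in every dimension, together with a closed formula for the bias. When these conditions hold along the whole boundary, with Hölder curvature and intensity, we show that the Hausdorff error has a Gumbel limit and find its exact first-order constant. No convexity is needed. The constant reflects a change of regime where the radius passes half the smallest radius of curvature of a hollow in the boundary. Under the same global conditions, subsampling gives an asymptotically exact confidence bound for the Hausdorff error.

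MSC: primary 62G07; secondary 60D05, 60G70

*Keywords:* Alpha-shape; Bias correction; Confidence band; Curvature; Frontier; Gumbel distribution

## 1. Introduction

The rolling-ball estimator of Hall, Park and Turlach [11] carries the convex-hull method over to frontiers that need not be convex. It consists of the simplices on which a ball of radius $r$ can rest against a point cloud, that is, the facets of the alpha-shape [7]. For Poisson data in $\mathbb R^d$ with intensity of order $\nu$, Theorem 4.1 of [11] gives the pointwise rate $\nu^{-2/(d+1)}$. Theorem 4.2 of [11] gives a limit law for $C^2$ frontiers, but only for $d=2$. That law is defined by an algorithm, and its mean was obtained by simulation.

We strengthen the limit theorem in two ways. First, we prove it in every dimension, with an explicit limit, convergence of moments and a formula for the mean. Second, we pass from one point to the whole frontier. Assuming Hölder curvature and intensity, we find the asymptotic probability that the estimator lies in a given band around the frontier. This yields a Gumbel law for the Hausdorff error, its exact constant, and a confidence band computed from the data alone.

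Large errors arise by two mechanisms. The ball may sink into a gap in the cloud and touch a point near the bottom, which puts a vertex deep inside the support. Or it may rest on two points at opposite sides of a hollow, so that the edge joining them passes outside the support. A convex hull cannot do the latter. We show that these two configurations account for the extremes, and we count both.

Related work on non-convex supports mainly concerns rates. Rodríguez-Casal [17] obtained the Hausdorff rate $(\log\nu/\nu)^{2/(d+1)}$ for the $r$-convex hull. Arias-Castro and Rodríguez-Casal [2] analysed the planar alpha-shape, and Aamari, Aaron and Levrard [1] gave minimax rates, up to logarithmic factors, for boundaries of manifolds.

Limit laws are available for convex hulls. Jeong and Park [13] treat the pointwise error in any dimension. Gumbel laws for the Hausdorff error were proved by Bräker, Hsing and Bingham [4] in the plane, and by Sonnleitner [18] for points drawn on the boundary from a particular density. Calka and Yukich [6] have announced one for uniform points in smooth convex bodies of any dimension. We know of no earlier limit law for the Hausdorff error of the rolling-ball estimator, even in the plane, or for its pointwise error when $d\ge3$.

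Several of our tools come from elsewhere. The local model is the paraboloid hull process of [5]. The random simplex in Theorem 4.1 is the volume-weighted cell of that process, identified by Gusakova, Kabluchko and Thäle [10, Theorem 4.5]. Our change of variables is of Blaschke–Petkantschin type, as used for disc-polygons in [9]. Counting a vacant region by an extreme corner is a device from coverage theory; see Janson [12]. Subsampling was developed in general form in [15] and applied to Hausdorff distances in [8].

Section 2 defines the estimator and discusses bias and the choice of radius. Section 3 describes the confidence band. The theorems are stated in Section 4 and proved in the appendix.

## 2. Methodology

### 2.1. Rolling-ball estimator

Let $d\ge2$ and $m=d-1$, and let $v_j$ be the volume of the unit ball of $\mathbb R^j$, with $v_0=1$. The data $\mathcal X$ form a Poisson process with intensity $\nu\lambda$. The measure $\lambda(\xi)\,d\xi$ is fixed and finite, and has compact support $\mathcal S$ with frontier $\mathcal F=\partial\mathcal S$.

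An open ball is *empty* if it contains no data. An *equilibrium face* is the convex hull of $d$ data points on the boundary of an empty ball of radius $r$. The estimator $\widehat{\mathcal F}$ is the union of these faces.

Let $\mathbf n_P$ be the outward unit normal at $P\in\mathcal F$. The *pointwise error* $D(P)$ is the number $z$ of least modulus such that $P-z\mathbf n_P\in\widehat{\mathcal F}$, and is $0$ if there is none. The *uniform error* $H$ is the Hausdorff distance $d_H(\widehat{\mathcal F},\mathcal F)$. Distances to the empty set are infinite.

Near $P$, write $\mathcal F$ as the graph $P+x+f_P(x)\mathbf n_P$ over its tangent space, and let $K_P$ be the Hessian of $f_P$ at $0$. Its eigenvalues $p_1\ge\dots\ge p_m$ are the principal curvatures. They are non-positive if $\mathcal S$ is convex. Put

$$A_P=r^{-1}\mathrm{Id}-K_P,\qquad M_P=K_PA_P^{-1},\qquad \sigma(P)=\frac12\left\{\frac{(d+1)\sqrt{\det A_P}}{v_m\lambda(P)}\right\}^{2/(d+1)}.$$

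Our assumptions will make $A_P$ positive definite. The eigenvalues of $M_P$ are then $\mu_j=rp_j/(1-rp_j)>-1$. We write $\mu(P)=\mu_1$ for the largest.

### 2.2. Bias correction

Under the local conditions of Theorem 4.1, the leading bias at $P$ is removed by an outward shift of

$$\nu^{-2/(d+1)}\,\frac{\Gamma\{d+2/(d+1)\}}{(d-1)!}\,\frac{d^2+d+2}{d(d+1)(d+3)}\;\sigma(P)\,(2-\operatorname{tr}M_P).\tag{2.1}$$

Curvature thus enters through only two scalars in any dimension.

For $d=2$ and $q=rp_1$, the function tabulated in [11] is

$$w(q)=\tfrac13\,(4/3)^{1/3}\,\Gamma(5/3)\,\frac{2-3q}{(1-q)^{2/3}}.$$

It vanishes at $q=2/3$. Its values at $q=0.9,\,0,\,-5$ are $-1.08,\,0.66,\,1.71$, against the simulated $-1.03,\,0.68,\,2.49$, so the table overstates the bias for large negative $q$. As a check, $|q|^{-1/3}w(q)\to(4/3)^{1/3}\Gamma(5/3)$ as $q\to-\infty$, in agreement with the convex-hull constant of Rényi and Sulanke [16].

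### 2.3. Choice of radius

Under the global conditions of Theorem 4.3, $H$ is to first order proportional to the larger of $\max\sigma$ and $\max\sigma\mu$. The first measures inward error and the second outward error. Locally the second dominates when $rp_1>\frac12$.

As $r$ increases, $\sigma$ decreases. On the other hand $\sigma\mu$ increases wherever $p_1>0$, since

$$\frac{\partial\log(\sigma\mu)}{\partial(1/r)}=\frac1{d+1}\sum_{j=1}^m\frac1{r^{-1}-p_j}-\frac1{r^{-1}-p_1}<0 .$$

Hence, if the two maxima are equal at a permitted radius, that radius minimises the first-order uniform error.

## 3. Algorithm

Let $n$ be the number of data points and $1-a\in(0,1)$ the desired level.

1. Put $k=\lceil(\log n)^{d+1}\rceil$. Assign each point independently and uniformly to one of $k$ groups.
2. Compute the estimator $\widehat{\mathcal F}_j$ from group $j$, with the same radius $r$, and let $H_j=d_H(\widehat{\mathcal F}_j,\widehat{\mathcal F})$.
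3. Let $H^*$ be the $\lceil(1-a)k\rceil$th smallest $H_j$, and put

$$\hat t=\left\{\frac{\log n}{k\log(n/k)}\right\}^{2/(d+1)}H^*.\tag{3.1}$$

Set $\hat t=\infty$ if $n\le1$ or $n\le k$. The band consists of the points within $\hat t$ of $\widehat{\mathcal F}$, and it contains $\mathcal F$ whenever $H\le\hat t$. Neither curvature nor intensity has to be estimated. Our justification is asymptotic, for a fixed $\lambda$, and we make no claim about small samples.

## 4. Theoretical properties

Throughout, $r$ is fixed and $\nu\to\infty$. For a relatively open set $U\subseteq\mathcal F$ we assume:

> Near each point of $U$, the set $\mathcal S$ is the closed region on one side of a $C^2$ hypersurface, and $\lambda$ restricted to $\mathcal S$ is continuous and positive. For some $r_0>r$ and all $Q\in U$, the open ball with centre $Q+r_0\mathbf n_Q$ and radius $r_0$ misses $\mathcal S$.  (4.1)

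For $y=(y_1,\dots,y_d)\in(\mathbb R^m)^d$, let $\Delta(y)$ be the absolute determinant of the matrix with rows $(1,y_i^{\mathsf T})$. For weights $\alpha_i\ge0$ summing to 1, put $\bar y=\sum\alpha_iy_i$ and

$$R_P(y,\alpha)=1-\sum_i\alpha_i|y_i|^2-\sum_i\alpha_i(y_i-\bar y)^{\mathsf T}M_P(y_i-\bar y).$$

Let $G$, $Y$ and $\alpha$ be independent, with the following laws:

- $G$ has density $s^me^{-s}/m!$ on $(0,\infty)$;
- $Y$ has density $(d+1)^m\Delta(y)^2/(d!\,v_m^d)$ on $\{\max_i|y_i|\le1\}$;
- $\alpha$ is uniform on the simplex of weights.

THEOREM 4.1. – *Let $d\ge2$, assume* (4.1), *and let $P\in U$. Then*

$$\nu^{2/(d+1)}D(P)\longrightarrow\sigma(P)\,G^{2/(d+1)}R_P(Y,\alpha)$$

*in distribution, and all moments converge. The mean $E\,D(P)$ equals* (2.1) *plus $o(\nu^{-2/(d+1)})$.*

For $d=2$ this identifies the limit in Theorem 4.2 of [11]. Contrary to a remark made there, the limit is negative with positive probability when $p_1>0$.

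For the uniform error we assume:

> Condition (4.1) holds with $U=\mathcal F$. For some $\gamma\in(0,1]$, $\mathcal F$ is of class $C^{2,\gamma}$ and $\lambda$ is $\gamma$-Hölder on $\mathcal S$.  (4.2)

Define

$$\tau=\Big(\frac{\log\nu}{\nu}\Big)^{2/(d+1)},\qquad s(P,T)=\nu\Big\{\frac T{\sigma(P)}\Big\}^{(d+1)/2},\qquad \beta=\frac{\pi(d+1)}2\Big(\frac{v_{m-1}}{d\,v_m}\Big)^2 .$$

Given positive functions $t_+,t_-$ on $\mathcal F$, consider the band

$$\mathcal B=\{P-z\mathbf n_P:\ P\in\mathcal F,\ -t_-(P)\le z\le t_+(P)\}.$$

Put $s_+=s(P,t_+(P))$. For a unit tangent vector $\theta$ at $P$, put $q=r\theta^{\mathsf T}K_P\theta$ and, if $q>0$, put $s_\theta=s(P,\,t_-(P)(1-q)/q)$. Let

$$N_+=\frac{2v_m\beta^{m/2}}{d+1}\int_{\mathcal F}\nu\lambda t_+\,s_+^{(d-3)/2}e^{-s_+}\,dP,$$

$$N_-=\frac{2^{m+3}v_{m-1}\beta^{(m-1)/2}}{(d+1)^3}\int_{\mathcal F}\int_{q>0}\{\nu\lambda(1-q)t_-\}^2\Big(\frac{2rt_-}q\Big)^{m/2}s_\theta^{(d-8)/2}e^{-s_\theta}\,d\theta\,dP .$$

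Here $dP$ and $d\theta$ are surface measures, the latter being counting measure when $d=2$.

THEOREM 4.2. – *Assume* (4.2). *Let $t_\pm$ depend on $\nu$, with $t_\pm/\tau$ bounded away from $0$ and bounded in $\gamma$-Hölder norm. Then*

$$\Pr(\widehat{\mathcal F}\subseteq\mathcal B)-\exp(-N_+-N_-)\longrightarrow0 .$$

Write $N_\nu(t)$ for $N_++N_-$ when $t_+$ and $t_-$ both equal the constant $t$.

THEOREM 4.3. – *Assume* (4.2). *For large $\nu$ the equation $N_\nu(t)=1$ has a largest root $t_\nu$, and the following hold.*

(i) *For every real $z$,*

$$\Pr\Big\{\frac{d-1}2\,(\log\nu)\Big(\frac H{t_\nu}-1\Big)\le z\Big\}\longrightarrow\exp(-e^{-z}).$$

(ii) *Both $t_\nu/\tau$ and, in probability, $H/\tau$ converge to*

$$\frac12\max_{P\in\mathcal F}\left[\left\{\frac{(d-1)\sqrt{\det A_P}}{v_{d-1}\lambda(P)}\right\}^{2/(d+1)}\max\Big\{1,\frac{rp_1(P)}{1-rp_1(P)}\Big\}\right].$$

(iii) *The bound* (3.1) *satisfies $\Pr(H\le\hat t\,)\to1-a$.*

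The curvatures may change sign, vanish or coincide. Nothing is assumed about the set on which the maximum in (ii) is attained.

## Appendix A

### A.1. Preliminaries

Let $\mathcal F_0=\{P\}$ for Theorem 4.1, and $\mathcal F_0=\mathcal F$ otherwise. Let $U_1\subseteq U$ be a compact neighbourhood of $\mathcal F_0$ in $\mathcal F$. The positive constants $c,C$ do not depend on $\nu$. We often use the Mecke formula [14, Theorem 4.4]: the expectation of a sum over ordered tuples of distinct data points is found by inserting the tuple into $\mathcal X$ and integrating against the product intensity.

*Coordinates.* Give the point $Q+x+\{f_Q(x)-h\}\mathbf n_Q$ the *lateral coordinate* $x$ and *depth* $h$ at $Q\in U_1$. This preserves volume, and locally $\mathcal S=\{h\ge0\}$. The signed distance $\delta$ to $\mathcal F$, positive inside $\mathcal S$, equals $h\{1+O(|x|^2+h^2)\}$.

Let $B(Q,T)$ be the open ball of radius $r$ centred at $Q+(r-T)\mathbf n_Q$. For small $|T|$, (4.1) makes $Q$ the unique point of $\mathcal S$ nearest to the centre. The centre is therefore an injective $C^1$ function of $(Q,T)$. Its Jacobian is

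$$\det\{\mathrm{Id}-(r-T)K_Q\}=r^m\det A_Q+O(T)>0 .$$

Let $T>0$. Since $\mathcal S$ misses the tangent ball of radius $r_0$, every $\xi\in\mathcal S\cap\overline{B(Q,T)}$ satisfies $|\xi-Q|^2\le2rT/(1-r/r_0)$. In that range the sphere has equation

$$h=T-\tfrac12x^{\mathsf T}A_Qx+o(T).\tag{A.1}$$

In this subsection $o(\cdot)$ refers to $T\to0$, uniformly in $Q\in U_1$. Under (4.2), each $o(1)$ is $O(T^{\gamma/2})$.

Substitute $x=(2T)^{1/2}A_Q^{-1/2}y$, with Jacobian $J=(2T)^{m/2}(\det A_Q)^{-1/2}$. Then $h=T\{1-|y|^2+o(1)\}$ on the sphere. The mean number of data in the ball is $1+o(1)$ times

$$2v_m\nu\lambda(Q)JT/(d+1)=s(Q,T).$$

Let $\xi_i\in\mathcal S\cap\partial B(Q,T)$. The depth of $\sum\alpha_i\xi_i$ is $\sum\alpha_ih_i+f_Q(\sum\alpha_ix_i)-\sum\alpha_if_Q(x_i)$. Taylor expansion gives

$$\delta\Big(\sum\alpha_i\xi_i\Big)=T\{R_Q(y,\alpha)+o(1)\}.\tag{A.2}$$

*Intensity of faces.* Parametrise $d$ points on a sphere of radius $r$ by its centre and their positions on it. Let $u_i$ be the unit vectors from the centre to the points. The Jacobian is $|\det(u_1,\dots,u_d)|$, because a displacement of the centre moves the $i$th point normally by its component along $u_i$. For the vertices of a face on $B(Q,T)$ this determinant is $r^{-m}J\{\Delta(y)+o(1)\}$.

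By the Mecke and area formulae, the mean measure of pairs consisting of an equilibrium face and an empty ball $B(Q,T)$ through its vertices is

$$\frac{\{\nu\lambda(Q)J\}^d}{d!}\,J\det A_Q\,\{\Delta(y)+o(1)\}\,e^{-s\{1+o(1)\}}\,dQ\,dT\,dy,$$

where $s=s(Q,T)$. Since $ds/dT=(d+1)s/(2T)$, this equals

$$\frac{(d+1)^m}{d!\,v_m^d\,J}\;s^me^{-s\{1+o(1)\}}\{\Delta(y)+o(1)\}\,dQ\,ds\,dy.\tag{A.3}$$

Each $y_i$ ranges over a set lying between the balls of radii $1\pm o(1)$.

LEMMA A.1. – *Fix a sufficiently small $\varepsilon_0>0$ and any $\eta>0$. With probability $1-O(e^{-c\nu})$:*

(a) *every empty ball of radius $r$ within distance $\varepsilon_0$ of $\mathcal F_0$, whose closure meets $\mathcal S$, is $B(Q,T)$ for some $Q\in U_1$ and $0\le T\le\eta$;*

(b) *for every $P\in\mathcal F_0$, the segment $\{P-z\mathbf n_P:|z|\le\varepsilon_0\}$ meets $\widehat{\mathcal F}$.*

*Proof.* Let $B$ be an open ball of radius at most $r$ that misses $\mathcal S$. If $\overline B$ contains $Q\in U$, then $B$ is tangent there, and (4.1) gives $\overline B\cap\mathcal S=\{Q\}$. By compactness, we can choose $\varepsilon_0$ so that any such $B$ within $2\varepsilon_0$ of $\mathcal F_0$ can touch $\mathcal S$ only in the relative interior of $U_1$. We also require $\delta(P-z\mathbf n_P)=z$ on the segments in (b).

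For each fixed $\zeta>0$, the data are $\zeta$-dense in $\mathcal S$ with probability $1-O(e^{-c\nu})$. A limit of empty balls of $\zeta$-dense configurations, as $\zeta\to0$, is a point or a ball missing $\mathcal S$. Since the parametrisation of centres by $(Q,T)$ is open, (a) holds for small $\zeta$. By the same argument, $\overline B\cap\mathcal S$ has diameter less than $\varepsilon_0/4$ for every empty $B$ of radius at most $r$ within $2\varepsilon_0$ of $\mathcal F_0$.

Now consider the Delaunay triangulation of $\mathcal X$. Points close to $P-\varepsilon_0\mathbf n_P$ lie in the convex hull of the data, and in the closure of no empty ball of radius $r$. Their simplices therefore have circumradius less than $r$. Points close to $P+\varepsilon_0\mathbf n_P$ lie in no simplex of circumradius at most $r$, since such a simplex would have diameter less than $\varepsilon_0/4$.

A generic segment between two such points thus crosses a facet separating a simplex of circumradius less than $r$ from one of circumradius at least $r$, or from the exterior of the hull. On the dual Voronoi edge or ray, the distance to $\mathcal X$ takes the value $r$. So this facet is an equilibrium face. As $\widehat{\mathcal F}$ is closed, (b) follows. ∎

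### A.2. Proof of Theorem 4.1

Fix a small $\eta$. Let $\mathcal N$ count the face–ball pairs with $Q\in U_1$ and $T\le\eta$ whose face meets the segment in Lemma A.1(b). Almost surely each face meets it in at most one point. For these pairs $|Q-P|\le C\sqrt T$.

Write the lateral coordinate of $Q$ at $P$ as $-(2T)^{1/2}A_P^{-1/2}z$. Then $z$ is bounded and $dQ=\{1+o(1)\}J\,dz$. Identify tangent spaces near $P$ by a continuous orthonormal frame, and use $z$, $y$ and $s=s(P,T)$ as variables. By (A.3) the density is at most $Cs^me^{-cs}$, with $(z,y)$ in a bounded set.

For fixed $s$, we have $T\to0$ as $\nu\to\infty$. The lateral coordinates of the vertices at $P$ are $(2T)^{1/2}A_P^{-1/2}\{y_i-z+o(1)\}$. So, for almost every $(z,y)$, the face eventually meets the segment if $z=\sum\alpha_iy_i$ for some weights $\alpha$, and eventually misses it otherwise. By (A.2), $\nu^{2/(d+1)}\delta$ at the intersection tends to $\sigma(P)s^{2/(d+1)}R_P(y,\alpha)$.

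On the simplex spanned by the $y_i$, the measure $dz$ is $\Delta(y)/m!$ times the uniform law of $\alpha$. Hence the limit of (A.3) is exactly the law of $(G,Y,\alpha)$; we check below that the density of $Y$ has mass 1. Let $W$ be the limit variable in the theorem. Dominated convergence gives

$$E\sum\phi(\nu^{2/(d+1)}\delta)\longrightarrow E\,\phi(W)$$

for continuous $\phi$ of polynomial growth, the sum being over the $\mathcal N$ intersections.

Taking $\phi=1$ gives $E\mathcal N\to1$. Lemma A.1 gives $\Pr(\mathcal N\ge1)\to1$. Therefore $E(\mathcal N;\mathcal N\ge2)\to0$, and convergence in distribution follows. Next take $\phi$ to be an even power, and use $|D(P)|\le\operatorname{diam}\mathcal S$ off the event of Lemma A.1. This shows that all moments are bounded, so they converge.

It remains to compute the mean. Under the uniform law on the unit ball of $\mathbb R^m$, the constant 1 and $\sqrt{d+1}$ times the coordinates are orthonormal. Put $\kappa(x,x')=1+(d+1)\,x\cdot x'$. Relative to the product uniform law, $Y$ has density $\det\{\kappa(y_i,y_j)\}/d!$. By orthonormality this has mass 1, and its first two correlation functions are $\kappa(x,x)$ and $\kappa(x,x)\kappa(x',x')-\kappa(x,x')^2$.

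The uniform means of $|x|^2$, $|x|^4$ and $(x\cdot x')^2$ are $m/(d+1)$, $m/(d+3)$ and $m/(d+1)^2$. Thus

$$E\sum_i|Y_i|^2=\frac{m(d^2+3d+4)}{(d+1)(d+3)},\qquad E\sum_{i\ne j}Y_i\cdot Y_j=-\frac{2m}{d+1}.$$

Also $E\alpha_i^2=2E\alpha_i\alpha_j=2/\{d(d+1)\}$ for $i\ne j$, so $E|\bar Y|^2=2m/\{d(d+3)\}$. Put $b_d=(d^2+d+2)/\{d(d+1)(d+3)\}$. These values and rotation invariance give

$$1-E\sum\alpha_i|Y_i|^2=2b_d,\qquad E\sum\alpha_i(Y_i-\bar Y)(Y_i-\bar Y)^{\mathsf T}=b_d\,\mathrm{Id}.$$

Hence $ER_P=b_d(2-\operatorname{tr}M_P)$, which yields (2.1). ∎

### A.3. Proof of Theorem 4.2

Put

$$L=\log\nu,\qquad s_0=\frac{mL}{d+1},\qquad\varepsilon=\frac{(\log L)^2}{L},\qquad\rho=\tau^{\gamma/2}.$$

Then $\tau^{-m/2}=e^{s_0}L^{-m/(d+1)}$. Both $\rho$ and $e^{-c\varepsilon L}$ tend to zero faster than any power of $1/L$. The layer $\{0\le\delta\le C\tau\}$ has intensity mass $O(L\tau^{-m/2})$, and its part within $C\sqrt\tau$ of any point has mass $O(L)$.

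Suppose $|Q-P|\le C\sqrt\tau$ and $T\le C\tau$, and let $b$ be the lateral coordinate of $Q$ at $P$. For $|x|\le C\sqrt\tau$, the sphere $\partial B(Q,T)$ has, in coordinates at $P$, the equation

$$h=T-\tfrac12(x-b)^{\mathsf T}A_P(x-b)+O(\rho\tau).\tag{A.4}$$

Indeed, its Hessian is $-A_P+O(\rho)$, and its value and gradient at $b$ are $T+O(\tau^2)$ and $O(\tau^{3/2})$. We call $\{0\le h<T-\frac12(x-b)^{\mathsf T}A_P(x-b)\}$ a *cap*. Its *mass* at constant intensity $\nu\lambda(P)$ is $s(P,T)$. A cap passes *through* a point if the point lies on its defining paraboloid.

**Step 1. Reductions.** Write $s$ for $s_+$ or $s_\theta$. Always $s\ge cL$, and the integrands of $N_\pm$ are at most $C\tau^{-m/2}s^Ce^{-s}$. So the parts of the integrals where $s>s_0+c\varepsilon L$ are $o(1)$. Where $s\le2s_0$, the two integrands are respectively of exact order

$$\tau^{-m/2}L^{m/2}e^{-s}\qquad\text{and}\qquad\tau^{-m/2}L^{(m-3)/2}e^{-s}.\tag{A.5}$$

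It suffices to treat the case where $N=N_++N_-$ is bounded. For if $N\to\infty$ along a subsequence, we can widen the band by a bounded factor until $N$ equals any prescribed positive constant. The bounded case then shows that the original probability tends to 0.

Let $s_-(P)=\min_\theta s_\theta=s(P,t_-(P)/\mu(P))$ if $\mu(P)>0$, and let $s_-(P)=\infty$ otherwise. Where $s_+$ and $s_\theta$ are $O(L)$, they vary by $O(1)$ over distances $L^{-1/\gamma}$ in $P$ and $\theta$. Boundedness of $N$ and (A.5) therefore imply

$$s_\pm(P)\ge s_0-C\log L\qquad\text{for all }P.\tag{A.6}$$

Call $B(Q,T)$ *admissible* if $T\ge0$ and $s(Q,T)\le s_0+\varepsilon L$. Let $\mathcal E$ be the event that every empty ball of radius $r$ whose closure meets $\mathcal S$ is admissible. We claim that $\Pr(\mathcal E)\to1$.

By Lemma A.1 we need only consider $T\le\eta$. Reducing $T$ shrinks $B(Q,T)\cap\mathcal S$. By (A.4), an inadmissible ball thus contains $B(Q',T')\cap\mathcal S$, where $Q'$ lies in a fixed $\sqrt\tau/L$-net of $\mathcal F$ and $s(Q',T')=s_0+\varepsilon L/2$. The probability that one of these sets is empty is at most $CL^m\tau^{-m/2}e^{-s_0-\varepsilon L/2}$, which tends to 0.

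**Step 2. Configurations that leave the band.** Let points $\xi_i\in\mathcal S$ lie on the boundary of an admissible ball $B(Q,T)$, so that $|y_i|\le1+O(\rho)$. Dropping the argument $Q$, we have the identities

$$1-R=|\bar y|^2+\sum\alpha_i(y_i-\bar y)^{\mathsf T}(\mathrm{Id}+M)(y_i-\bar y),$$

$$\mu+R=(1+\mu)\sum\alpha_i(1-|y_i|^2)+\mu|\bar y|^2+\sum\alpha_i(y_i-\bar y)^{\mathsf T}(\mu\,\mathrm{Id}-M)(y_i-\bar y).$$

Suppose that $\sum\alpha_i\xi_i\notin\mathcal B$. If it leaves the band inwards, (A.2) gives $1-R\le1-t_+(Q)/T+O(\rho)$. If it leaves outwards, then $\mu+R\le\mu-t_-(Q)/T+O(\rho)$, and the second identity forces $\mu\ge c$.

With the corresponding sign, put $w=s(Q,T)-s_\pm(Q)$ and $\chi=(w+2)/L$. The identities and (A.6) give $-1\le w\le2\varepsilon L$, so $1/L\le\chi\le3\varepsilon$. They also give

$$\sum\alpha_i|y_i|^2\le C\chi\qquad\text{(inwards)},\tag{A.7}$$

$$|\bar y|^2+\sum\alpha_i\big\{\,\big|1-|y_i|^2\big|+y_i^{\mathsf T}(\mu\,\mathrm{Id}-M)y_i\big\}\le C\chi\qquad\text{(outwards)}.\tag{A.8}$$

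In (A.8) the point of largest weight is near the unit sphere, while $\bar y$ is near 0. That weight is therefore at most $\frac12+o(1)$, and the two largest weights both exceed $c$.

A *candidate* is a set $I$ of one or two points of $\mathcal S$ on the boundary of an admissible ball, whose convex hull leaves $\mathcal B$ inwards if $|I|=1$ and outwards if $|I|=2$. It is an *exceedance* if $I\subseteq\mathcal X$ and some admissible ball through $I$ is empty. Let $Z$ be the number of exceedances.

Take coordinates at any $P$ within $C\sqrt\tau$ of a candidate $I$. Let $x_I$ be its mean lateral coordinate, and define $T_0$ by $s(P,T_0)=s_0$. By (A.7) and (A.8), every admissible ball through $I$ has

$$T=T_0\{1+O(\varepsilon)\},\qquad b=x_I+O(\sqrt{\varepsilon\tau}).\tag{A.9}$$

A one-point candidate has depth $T_0+O(\varepsilon\tau)$. The points of a two-point candidate have depth $O(\varepsilon\tau)$. Laterally they lie within $O(\sqrt{\varepsilon\tau})$ of opposite points of the ellipsoid $\frac12(x-x_I)^{\mathsf T}A_P(x-x_I)=T_0$.

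By (A.9), all admissible balls through $I$ contain the cap with centre $x_I$ and depth $T_0(1-C\sqrt\varepsilon)$. We call this cap the *core* of $I$. Its mass is $s_0-O(L\sqrt\varepsilon)$, and the core of an exceedance is empty.

**Step 3. The mean of $Z$.** We show that $EZ=N+o(1)$.

First consider a homogeneous Poisson process on $\{h\ge0\}$ and a fixed set $I$ of one or two laterally distinct points. Put $j=d-|I|$, and let $s$ be the least mass of a cap through $I$. We claim that, as $s\to\infty$, the probability that some cap through $I$ is empty is asymptotic to

$$\pi_j(s)=v_j(\beta s)^{j/2}e^{-s}.\tag{A.10}$$

The same holds if we allow only caps of mass at most $s+w'$, where $w'\to\infty$.

The case $j=0$ is immediate. Otherwise, rescale so that the least cap is $\{0\le h<1-|x|^2\}$. The intensity becomes $(d+1)s/(2v_m)$. The caps through $I$ are $\{0\le h<1-|x|^2+2u\cdot x\}$, with $u$ in a $j$-dimensional subspace, and have masses $s(1+|u|^2)^{(d+1)/2}$.

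The values of $u$ giving empty caps form almost surely a bounded convex polytope, possibly empty. If it is non-empty, a fixed linear functional $u\mapsto u_0\cdot u$ is almost surely maximised at a unique vertex. That vertex is determined by $j$ points of the process whose projections $x_i'$ on the subspace have $u_0$ in their positive hull.

Count these vertices by the Mecke formula, and change variables from the $j$ depths to $u$. The probability is

$$\frac1{j!}\Big\{\frac{(d+1)s}{2v_m}\Big\}^j\int e^{-s(1+|u|^2)^{(d+1)/2}}\int2^j|\det(x_i')|\,\mathbf 1\{u_0\in\operatorname{pos}(x_i')\}\,dx_1\cdots dx_j\,du,$$

where the inner integral is over $|x_i-u|^2\le1+|u|^2$. By the symmetries $x_i\mapsto-x_i$, its value at $u=0$ is $v_m^jE|\det(x_i')|$, for independent uniform points $x_i$ of the unit ball.

For independent copies of a rotation-invariant vector in $\mathbb R^j$, one has $E|\det|=j!\,v_j(\frac12E|x^{(1)}|)^j$, where $x^{(1)}$ is one coordinate. (Both sides are proportional to the $j$th power of the mean length, and they agree for normal vectors.) Here $\frac12E|x^{(1)}|=v_{m-1}/(dv_m)$. Laplace's method supplies the factor $[2\pi/\{(d+1)s\}]^{j/2}e^{-s}$, and (A.10) follows. The integral concentrates on $|u|=O(s^{-1/2})$, which proves the restricted version too.

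To transfer this to balls, note that each admissible ball through a candidate $I$ is within $O(\rho\tau)$ in depth of a cap through $I$. Conversely, each cap through $I$ of mass $O(L)$ is within $O(\rho\tau)$ of a ball through $I$. Both facts follow from (A.4), as follows. Adjust $T$ to fit the first point. If there is a second point, it is at lateral distance at least $c\sqrt\tau$. The intermediate value theorem then fits it by a change of $O(\rho\sqrt\tau)$ in $b$ along the joining line.

Locally, $\mathcal X$ can be coupled between homogeneous processes with intensities $\nu\lambda(P)(1\pm C\rho)$. Apply (A.10) to these, with $I$ shifted in depth by $\pm C\rho\tau$. Masses change by $O(L\rho)=o(1)$. Let $s_I$ be the least mass of a cap through $I$. An inserted candidate is then an exceedance with probability at most $\{1+o(1)\}\pi_j(s_I)$, with asymptotic equality if $s_I\le s_0+\varepsilon L/2$. These estimates are uniform. Candidates with $s_I>s_0+c\varepsilon L$ contribute $o(1)$ to $EZ$.

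*Single points.* Write the point as $P-h\mathbf n_P$. Since $\partial s(P,h)/\partial h=(d+1)s/(2h)$, the contribution to $EZ$ is

$$\int_{\mathcal F}\int_{t_+}^\infty\nu\lambda\,\pi_m\{s(P,h)\}\,dh\,dP+o(1)=\int_{\mathcal F}\frac{2\nu\lambda t_+}{(d+1)s_+}\,\pi_m(s_+)\,dP+o(1)=N_++o(1).$$

*Pairs.* Let $P$ be the point of $\mathcal F$ nearest the first point. Write the coordinates of the pair as $(0,h_1)$ and $(2\ell\theta,h_2)$, and put $\bar h=(h_1+h_2)/2$. The volume element is

$$\{1+o(1)\}\,2^m\ell^{m-1}\,d\ell\,d\theta\,dh_1\,dh_2\,dP .$$

At lateral displacement $u\in[-\ell,\ell]$ from the midpoint, the segment has depth

$$\bar h+\frac{(h_2-h_1)u}{2\ell}-\frac q{2r}(\ell^2-u^2)+O(\rho\tau).$$

For a candidate, $h_i=O(\varepsilon\tau)$ and $\ell$ is of exact order $\sqrt\tau$, and the last display forces $q\ge c$. Put $z=q\ell^2/(2r)-\bar h-t_-(P)$. The segment leaves the band if $z>C\varepsilon^2\tau$, and does not if $z<-C\varepsilon^2\tau$.

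Put $T_\theta=t_-(1-q)/q$. The least cap through the pair has depth

$$\bar h+\frac{(1-q)\ell^2}{2r}+O(\varepsilon^2\tau)=T_\theta+\frac{\bar h+(1-q)z}q+O(\varepsilon^2\tau).$$

By (A.6) and admissibility, $z=O(\varepsilon\tau)$. Since $L\varepsilon^2\to0$, it follows that $\ell^2\sim2rt_-/q$ and

$$s_I=s_\theta+g\{\bar h+(1-q)z\}+o(1),\qquad g=\frac{(d+1)s_\theta}{2(1-q)t_-}.$$

Conversely, the construction of balls above shows that pairs in this range with $z>C\varepsilon^2\tau$ and $s_I\le s_0+\varepsilon L/2$ are candidates. As $\varepsilon^2\tau=o(1/g)$, we may integrate over $h_1,h_2,z>0$, with a total error of $o(1)$. Now

$$\iiint e^{-g\{\bar h+(1-q)z\}}\,dh_1\,dh_2\,dz=\frac4{(1-q)g^3},\qquad\ell^{m-1}d\ell\sim\frac{(2rt_-/q)^{m/2}}{2t_-}\,dz .$$

Including the factor $\frac12$ for unordered pairs, the contribution is

$$\int_{\mathcal F}\int_{q>0}\frac{2^m(\nu\lambda)^2(2rt_-/q)^{m/2}}{t_-(1-q)g^3}\,\pi_{m-1}(s_\theta)\,d\theta\,dP+o(1)=N_-+o(1).$$

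**Step 4. Poisson approximation.** We first show that the mean number of ordered pairs of distinct exceedances $I,I'$ within $C\sqrt\tau$ of each other tends to 0. Put $\omega=L^{-2/5}$, so that $\sqrt\varepsilon=o(\omega)$, and use common coordinates.

Suppose $|x_I-x_{I'}|\ge\omega\sqrt\tau$. The cores are translates of one cap, and their union has mass at least

$$s_0-CL\sqrt\varepsilon+cL\omega\ \ge\ s_0+cL^{3/5}.$$

The union must be empty. By the Mecke formula, such pairs have mean number at most $L^C\tau^{-m/2}\exp(-s_0-cL^{3/5})=o(1)$.

Suppose instead that $|x_I-x_{I'}|<\omega\sqrt\tau$. The depths found in Step 2 exclude $I'\subset I$, so $I'$ has one or two points outside $I$. Step 2 also confines these points to a region, determined by $I$, of lateral measure $O(\omega\tau^{m/2})$ and thickness $O(\varepsilon\tau)$. This region has mass $O(L\varepsilon\omega)=o(1)$. Deleting the extra points leaves $I$ an exceedance. So the Mecke formula bounds the mean number of these pairs by $o(1)\,EZ$.

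Partition $\mathcal F$ into the Voronoi cells of a maximal $\sqrt\tau$-separated set. Assign each exceedance to the cell nearest its lexicographically first point, and let $V_i$ indicate that cell $i$ receives one. Each $V_i$ depends only on data within $C\sqrt\tau$ of its cell, so the $V_i$ have a dependency graph of bounded degree. For such indicators, [3, Theorem 1] gives

$$\Big|\Pr\Big(\sum V_i=0\Big)-e^{-\sum EV_i}\Big|\le\sum_{i\sim j\text{ or }i=j}EV_i\,EV_j+\sum_{i\sim j,\ i\neq j}E(V_iV_j).$$

Emptiness of the core gives $\max_iEV_i\le e^{-s_0+o(L)}$, so the first sum tends to 0. The bound on pairs shows that the second sum tends to 0, and that $EZ-\sum EV_i\to0$. Hence

$$\Pr(Z=0)=e^{-N}+o(1).\tag{A.11}$$

**Step 5. Exceedances belong to equilibrium faces.** Work on $\mathcal E$. Given an exceedance $I$, choose a maximal set $I'\supseteq I$ of data on the boundary of an empty ball of radius $r$. Suppose $|I'|<d$.

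The centres of balls of radius $r$ through $I'$ almost surely form a sphere of positive dimension. The centres of empty balls form a closed subset of it, which is also open by maximality. So all these balls are empty, and hence admissible.

Let $P$ be a point of the separated set of Step 4 within $C\sqrt\tau$ of $I$. All the centres are within $C\sqrt\tau$ of $P+r\mathbf n_P$. So is the centre of the sphere they form, which lies in the affine hull of $I'$. Thus there are coefficients with

$$\sum c_i=0,\qquad\sum c_i\xi_i=r\mathbf n_P+O(\sqrt\tau),$$

where the $\xi_i$ are the points of $I'$. The normal components of $\xi_i-P$ are $O(\tau)$, so $\max|c_i|\ge c/\tau$. One lateral coordinate therefore lies within $O(\tau^{3/2})$ of the affine hull of the others, which has dimension less than $m$.

Such configurations occupy a fraction $O(\tau)$ of the available volume, and the core of $I$ must be empty. Their mean number is at most

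$$L^C\tau^{-m/2}\,\tau\,e^{-s_0+o(L)}=o(1).$$

With probability tending to 1, every exceedance therefore lies in an equilibrium face. By (A.11),

$$\Pr(\widehat{\mathcal F}\subseteq\mathcal B)\le e^{-N}+o(1).\tag{A.12}$$

**Step 6. Faces that leave the band produce exceedances.** Consider a point outside $\mathcal B$ of a face with an admissible empty ball. Order its weights so that $\alpha_1\ge\alpha_2\ge\cdots$, and set $\alpha_{d+1}=0$. Put $k=1$ if it leaves inwards and $k=2$ if outwards. Call the face *exceptional* if it has such a point with $\alpha_{k+1}>L^{-3/4}$. We show that the mean number of exceptional faces tends to 0.

In the relevant range, (A.3) is at most

$$C\tau^{-m/2}L^me^{-s_\pm(Q)-w}\,dQ\,dw\,dy.\tag{A.13}$$

In the inward case, (A.7) gives $|y_1|^2\le C\chi$ and $|y_2|^2\le C\varepsilon L^{3/4}=o(1)$. The possible $y$ have volume $o(\chi^{m/2})$, uniformly. Integrating (A.13) and comparing with (A.5) gives a mean number $o(N_+)$.

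In the outward case we may suppose $d\ge3$. Let $\Theta_Q(\chi)$ be the measure of the set of unit vectors $u$ with $u^{\mathsf T}(\mu\,\mathrm{Id}-M)u\le\chi$. In eigencoordinates, comparison with boxes shows that

$$\Theta_Q(\chi)\asymp\prod_{j=2}^m\min\Big\{1,\sqrt{\chi/(\mu-\mu_j)}\Big\},\tag{A.14}$$

with constants depending only on $m$. A factor with $\mu_j=\mu$ is read as 1. By (A.8), $y_2$ lies in a set of volume $O\{\chi\,\Theta_Q(\chi)\}$.

For $i\ge3$ put $l_i=\lfloor\alpha_i/(\alpha_2\sqrt\chi)\rfloor$, an integer between 0 and $\chi^{-1/2}$. Fix these integers and $y_2,\dots,y_d$. By (A.8),

$$(\alpha_1/\alpha_2)\,y_1=-y_2-\sqrt\chi\sum_{i\ge3}l_iy_i+O(\sqrt\chi).$$

This fixes the direction of $y_1$ to within $O(\sqrt\chi)$, and its length is $1+O(\chi)$. So $y_1$ lies in a set of volume $O(\chi^{(m+1)/2})$.

If $l_i\ge1$, then (A.8) places $y_i$ within $C\sqrt\chi/l_i$ of the unit sphere. The volumes of these shells sum over $l_i$ to $O\{\sqrt\chi\log(1/\chi)\}=o(1)$. If $l_i=0$, the volume available to $y_i$ is $O(1)$. For $i=3$ it is $O(\varepsilon L^{3/4})=o(1)$, because $\alpha_3>L^{-3/4}$.

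Altogether, by (A.14), the possible $y$ have volume

$$o(1)\,\chi^{(m+3)/2}\,\Theta_Q(\chi)\le o(1)\,(w+2)^{m+1}L^{-(m+3)/2}\,\Theta_Q(1/L).$$

By (A.13), the mean number of these faces is at most

$$o(1)\,\tau^{-m/2}L^{(m-3)/2}\int_{s_-\le3s_0/2}e^{-s_-(Q)}\,\Theta_Q(1/L)\,dQ .$$

The map $\theta\mapsto u=A_Q^{1/2}\theta/|A_Q^{1/2}\theta|$ is uniformly bi-Lipschitz, and $u^{\mathsf T}Mu=q/(1-q)$. Hence $s_\theta\le s_-(Q)+C$ on a set of directions of measure at least $c\,\Theta_Q(1/L)$. By (A.5), the last display is $o(N_-)$.

Finally, take a point outside $\mathcal B$ of a face that is not exceptional. Discard all but its first $k$ weights and renormalise. Write

$$1-R=\sum\alpha_i\psi(y_i)-\bar y^{\mathsf T}M\bar y,\qquad\mu+R=\sum\alpha_i\{1+\mu-\psi(y_i)\}+\bar y^{\mathsf T}M\bar y,$$

where $\psi(y)=y^{\mathsf T}(\mathrm{Id}+M)y$ lies between 0 and $1+\mu+O(\rho)$ at each vertex. Use the first expression in the inward case and the second in the outward case.

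The weighted sum is $O(\varepsilon)$ by Step 2, so it increases by at most $O(\varepsilon L^{-3/4}+\rho)$. The vector $\bar y=O(\sqrt\varepsilon)$ moves by $O(L^{-3/4})$, so the quadratic term changes by $O(L^{-5/4}\log L)$. Both changes are $o(L^{-6/5})$. By (A.2), the first $k$ vertices therefore form an exceedance for the narrower band with widths $(1-L^{-6/5})t_\pm$.

This narrowing changes each $s\le2s_0$ by $o(1)$, and hence changes $N$ by $o(1)$. Applying (A.11) to the narrower band gives $\Pr(\widehat{\mathcal F}\subseteq\mathcal B)\ge e^{-N}-o(1)$. With (A.12), this proves the theorem. ∎

### A.4. Proof of Theorem 4.3

Put

$$t^*=(s_0/\nu)^{2/(d+1)}\max_P\big[\sigma(P)\max\{1,\mu(P)\}\big].$$

The ratio $t^*/\tau$ is the constant in (ii). At $t=xt^*$, the least value of $s_+$ or $s_\theta$ is $x^{(d+1)/2}s_0$. For fixed $x<1$, continuity and (A.5) give $N_\nu(xt^*)\to\infty$. The bound $C\tau^{-m/2}s^Ce^{-s}$ on the integrands holds for all $t\ge c\tau$. It gives $N_\nu(xt^*)\to0$ uniformly in $x\ge1+\zeta$, for each $\zeta>0$. So $t_\nu$ exists and $t_\nu/t^*\to1$. Since $N_\nu(t_\nu)=1$, (A.6) holds at $t_\nu$.

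Let $k$ be deterministic with $1\le k\le L^C$, and put

$$\nu'=\nu/k,\qquad L'=\log\nu',\qquad t'=(kL'/L)^{2/(d+1)}t_\nu .$$

We claim that

$$N_{\nu'}\big(t'\{1+2z/(mL)\}\big)\longrightarrow e^{-z}.\tag{A.15}$$

Each exponent $s$ in $N_\nu(t_\nu)$ is replaced by

$$s'=s\,(L'/L)\{1+z/s_0+O(L^{-2})\}.$$

The region $s>s_0+\varepsilon L$ contributes $o(1)$ to both integrals. Elsewhere $|s-s_0|\le\varepsilon L$, by (A.6). Put $s_0'=mL'/(d+1)$. Since $\varepsilon\log k\to0$, we have $s'-s_0'=s-s_0+z+o(1)$ uniformly there. The remaining factors in the integrands are multiplied by $\{1+o(1)\}e^{s_0'-s_0}$. This proves (A.15).

On the event in Lemma A.1(b), and for a constant $t<\varepsilon_0$, the inequality $H\le t$ holds exactly when $\widehat{\mathcal F}$ lies in the band with $t_\pm=t$. Theorem 4.2 and (A.15) with $k=1$ therefore give (i), and (ii) follows.

For (iii), first take a deterministic integer $k\sim L^{d+1}$. The groups are independent Poisson processes with intensity $\nu'\lambda$. By Theorem 4.2 and (A.15), the variables

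$$\tfrac12mL\,\{d_H(\widehat{\mathcal F}_j,\mathcal F)/t'-1\},\qquad 1\le j\le k,$$

are independent with a common law that converges to the Gumbel law. Their empirical $(1-a)$-quantile converges in probability to $z_a=-\log\{-\log(1-a)\}$.

By the triangle inequality,

$$\max_j|H_j-d_H(\widehat{\mathcal F}_j,\mathcal F)|\le H=O_p(t'L^{-2}).$$

Also $\log n=L+O_p(1)$, so $\log n/\log(n/k)=(L/L')\{1+o_p(1/L)\}$. Consequently

$$\hat t=t_\nu\Big\{1+\frac{2z_a+o_p(1)}{mL}\Big\}.$$

With probability tending to 1, the random $k$ of Section 3 equals one of two deterministic integers, because $(\log n)^{d+1}-(\log En)^{d+1}\to0$ in probability. The last display therefore holds for that choice too. Together with (i), it proves (iii). ∎
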